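# Dyson's Model and the Type-A Dunkl Kernel with Arbitrary Bounded Spectra: Continuity of the Specific Heat and Gaussian Fluctuations for β ≥ 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transition density of Dyson's Brownian motion model is governed by the symmetrized Dunkl kernel of type $A$, which for $\beta=2$ is the Harish-Chandra–Itzykson–Zuber integral. We study this kernel when the number $N$ of particles grows and the two spectra in its arguments stay bounded. No regularity of their limiting distributions is assumed. We prove that the limiting free energy has no phase transition of first or second order: its specific heat is a Lipschitz function of the squared coupling, with a constant that depends only on the widths of the spectra. Third-order transitions, in contrast, can be dense in a half-line. For $\beta\ge2$ and every $N$ we prove an inequality of Griffiths–Hurst–Sherman type, which fails for $0<\beta<2$. For $\beta\geq 2$, these results imply that the specific heat converges and that the energy has Gaussian fluctuations at every positive coupling, critical or not. They also imply that smooth linear statistics of Dyson's model with $\beta\ge2$, conditioned on arbitrary bounded initial and final configurations, are asymptotically Gaussian. We do not identify the covariance of the latter. The parameter $\beta$ may grow with $N$, so the freezing regime is included.

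## 1. Introduction

Dyson's model [1] consists of $N$ Brownian particles on the line with a logarithmic repulsion of strength $k=\beta/2>0$. Its transition probability density (TPD) is elementary except for one factor, which comes from the Dunkl operators

$$T_iF(x)=\partial_iF(x)+k\sum_{j\ne i}\frac{F(x)-F(\sigma_{ij}x)}{x_i-x_j}.$$

Here $\sigma_{ij}$ exchanges two coordinates. The intertwining operator $V_k$ is the degree-preserving linear map with $V_k1=1$ and $T_iV_k=V_k\partial_i$, and the Dunkl kernel is $E_k(x,y)=V_ke^{x\cdot y}$ [2]. The factor in question is

$$J_k(x,y)=\frac1{N!}\sum_{\rho\in S_N}E_k(x,\rho y)=\int e^{x\cdot\xi}\,m_y(d\xi).\tag{1}$$

The measure $m_y$ represents $V_k$ on symmetric functions. By Rösler's theorem [3], it is a probability measure on the convex hull of the permutations of $y$. For $k=1$ it is the law of the diagonal of $UBU^*$, where $B=\operatorname{diag}(y)$ and $U$ is a Haar unitary matrix. In that case (1) is the Harish-Chandra–Itzykson–Zuber (HCIZ) integral.

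Andraus, Katori and Miyashita [4] used the link with Dyson's model to compute $V_k$ on symmetric polynomials, and to describe the freezing regime $k\to\infty$ at fixed $N$. We let $N$ grow, and allow $k=k_N$ to grow with it. Our hypothesis on the spectra is the following.

**(H)** The entries of $x,y\in\mathbb R^N$ are bounded uniformly in $N$, and their empirical measures converge weakly to $\mu$ and $\nu$.

The free energy, the specific heat and the Gibbs measure at coupling $t>0$ are

$$f_N(t)=\frac{\log J_k(kNtx,y)}{kN^2},\qquad c_N(t)=t^2f_N''(t),\qquad \mathbb P_t(d\xi)\propto e^{kNt\,x\cdot\xi}m_y(d\xi).\tag{2}$$

Under $\mathbb P_t$, the energy $x\cdot\xi$ has variance $f_N''(t)/k$.

The limit $f=\lim f_N$ was described by Matytsin [5] through a problem in fluid dynamics. His formula was proved by Guionnet and Zeitouni [6] for $\beta=1,2$, and extended to other parameters by Huang and McSwiggen [7]. Belinschi, Guionnet and Huang [8] computed its first derivatives, and Maillard and Mourrat [9] gave a numerical scheme for it.

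Less is known about second derivatives and fluctuations. At small coupling, the unitary model has an analytic free energy and Gaussian fluctuations [10, 11]. At larger coupling there are phase transitions. Already two spectra with two atoms each can produce one [12], of the third-order type found by Gross and Witten [13]. For Dyson's model conditioned at both ends, Gaussian fluctuations are expected by analogy with random tilings [14]. The results we know of concern $\beta=2$ and need special or regular boundary data; see [15] for global fluctuations and [16] for the edge. Two questions therefore arise. Can irregular spectra produce a transition of order less than three? Do Gaussian fluctuations survive for irregular spectra and at critical couplings?

After reviewing Dyson's model in Section 2, we prove in Section 3 a third-derivative inequality, valid for $k\ge1$ and all $N$ (Theorem 2). It implies that $c_N$ is non-decreasing. In Section 4 we answer the first question in the negative for all bounded spectra (Theorem 3). We also show that third-order transitions can be dense (Theorem 4), so one cannot in general argue by analyticity between critical points. In Section 5 we answer the second question in the affirmative for $k\ge1$, both for $\mathbb P_t$ (Theorem 5) and for the conditioned process (Theorem 6).

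Several ingredients have precedents. The use of the Griffiths–Hurst–Sherman inequality [17] to obtain central limit theorems is classical for ferromagnets [18]. Monotonicity of the gaps of non-intersecting Brownian bridges is due to Aggarwal and Huang [19], and the study of covariances through linearized dynamics goes back to Helffer and Sjöstrand [20]. The equation for $E_k$ along rays appears in [21, 22]; we treat it as a mean-field spin model, in the spirit of [23]. The resulting quartic function is a form of the Hamiltonians studied in [24]. Formula (16) is a residue formula of the kind known for dispersionless hierarchies [25], whose relation to the HCIZ integral was noted in [26].

## 2. Dyson's Model and the Dunkl Kernel

### 2.1. The transition density

Let $\mathbb W=\{x_1<\dots<x_N\}$, $h_N(x)=\prod_{i<j}(x_j-x_i)$ and $D=N+kN(N-1)$. We recall some facts from [2, 3, 27]. The kernel $E_k$ is entire, is continuous in $k$, and satisfies

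$$T_iE_k(\cdot,y)=y_iE_k(\cdot,y),\qquad E_k(x,y)=E_k(y,x)=E_k(\rho x,\rho y),\qquad E_k(sx,y)=E_k(x,sy).$$

Like $J_k(\cdot,y)$, the function $E_k(\cdot,y)$ is the Laplace transform of a probability measure on the convex hull of the permutations of $y$. The TPD of Dyson's model on $\mathbb W$ is

$$P(\tau,y|x)=\text{const}\cdot\tau^{-D/2}e^{-(|x|^2+|y|^2)/2\tau}h_N(y)^{2k}J_k(x/\tau,y).$$

Its Chapman–Kolmogorov equation amounts to

$$\int_{\mathbb W}e^{-a|\lambda|^2/2}J_k(u,\lambda)J_k(\lambda,v)h_N(\lambda)^{2k}d\lambda=\text{const}\cdot a^{-D/2}e^{(|u|^2+|v|^2)/2a}J_k(u/a,v).\tag{3}$$

By (1), if all entries are bounded by $R$, then

$$|f_N(t;x,y)-f_N(t;x',y')|\le\frac{tR}{N}\big(\|x-x'\|_1+\|y-y'\|_1\big).\tag{4}$$

Translating a spectrum changes $f_N$ by a linear function of $t$, and dilating it rescales $t$. We always order the entries of $x$ and $y$ increasingly.

### 2.2. Bridges

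We write $x\preceq x'$ if $x'-x\in\overline{\mathbb W}$. This means that each gap of $x'$ is at least the corresponding gap of $x$.

In the rest of this section, $k>1$ and $x,y\in\mathbb W$. Put $\mathcal U(x)=k(k-1)\sum_{i<j}(x_j-x_i)^{-2}$ on $\mathbb W$, and $\mathcal U=\infty$ elsewhere. We have $\frac12\Delta h_N^k=\mathcal Uh_N^k$, and the particles never collide. By Girsanov's theorem, the Dyson bridge from $x$ to $y$ in unit time is the Brownian bridge $\gamma$ weighted by $e^{-\int\mathcal U}$, and

$$G_k(x,y):=\log\big[h_N(x)^kh_N(y)^kJ_k(x,y)\big]=\text{const}+x\cdot y+\log\mathbb E\,e^{-\int_0^1\mathcal U(\gamma(\tau))d\tau}.\tag{5}$$

This is first obtained for almost every $y$. It holds for every $y$ because the expectation is monotone for $\preceq$ and the other terms are continuous.

Divide $[0,1]$ into steps $d_0,\dots,d_{L-1}$. Set $\gamma_0=x$, $\gamma_L=y$ and

$$S(\gamma)=\sum_{l=0}^{L-1}\frac{|\gamma_{l+1}-\gamma_l|^2}{2d_l}+\sum_{l=1}^{L-1}d_l\,\mathcal U(\gamma_l),\qquad\gamma=(\gamma_1,\dots,\gamma_{L-1})\in\mathbb W^{L-1}.$$

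We call the $\gamma_l$ slices. Almost surely, a Brownian bridge either stays in $\mathbb W$ or leaves $\overline{\mathbb W}$. By dominated convergence, the partition function and the expectations of the weight $e^{-S}$ therefore converge to those of the weighted bridge as the mesh tends to zero, after the usual Gaussian normalization.

Let $F$ be a $C^2$ function with bounded Hessian such that $\tilde S=S-F$ is uniformly convex. We use the Langevin equation

$$d\gamma=-\nabla\tilde S(\gamma)\,ds+\sqrt2\,dB_s\tag{6}$$

in an auxiliary time $s$. Let $r$ be the smallest gap in $\gamma$. Then $\Delta\tilde S\le C(1+r^{-4})$. Pairing $\nabla\tilde S$ with the vector that equals $(1,\dots,N)$ on every slice gives $|\nabla\tilde S|\ge C^{-1}r^{-3}-C(1+|\gamma|)$. Hence $\Delta\tilde S-|\nabla\tilde S|^2\le C'(\tilde S+C')$. Since $\tilde S$ has compact sublevel sets, solutions stay in $\mathbb W^{L-1}$ for all time.

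The probability measure proportional to $e^{-\tilde S}$ is invariant. By uniform convexity, solutions driven by the same noise approach each other exponentially fast. The law of each solution thus converges to the invariant measure, together with its second moments.

### 2.3. Comparison of gaps

Let $\mathcal K=\overline{\mathbb W}^{L-1}$, and extend $\preceq$ slice by slice. Given two continuous paths $\gamma(s),\gamma'(s)$ in $\mathbb W^{L-1}$, consider

$$\dot\chi=A(s)\chi+b(s),\quad\chi(0)=0,\qquad A=-\int_0^1\nabla^2S\big((1-u)\gamma+u\gamma'\big)du.\tag{7}$$

The difference of two solutions of (6) with the same noise and the same starting point solves an equation of this form.

**Lemma 1.** *Suppose that $b(s)\in\mathcal K$ for all $s$.*

*(a) Then $\chi(s)\in\mathcal K$. This remains true if multiples of the identity are added to $A$ on individual slices.*

*(b) Let $\tilde\chi$ solve (7) with the same $b$ and with paths $\tilde\gamma\succeq\gamma$, $\tilde\gamma'\succeq\gamma'$. Then $v\cdot\tilde\chi(s)\ge v\cdot\chi(s)$ for all $v\in\mathcal K$.*

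*Proof.* The quadratic part of $S$ couples neighbouring slices with positive scalar coefficients in $A$. On slice $l$, the potential contributes averages of the operators

$$(\mathcal Lv)_i=\sum_{j\ne i}c_{ij}(v_j-v_i),\qquad c_{ij}=6k(k-1)d_l\,(\gamma_{l,j}-\gamma_{l,i})^{-4}.$$

Up to a multiple of $v_{i+1}-v_i$, the difference $(\mathcal Lv)_{i+1}-(\mathcal Lv)_i$ equals

$$\sum_{j>i+1}(c_{i+1,j}-c_{ij})(v_j-v_{i+1})+\sum_{j<i}(c_{ij}-c_{i+1,j})(v_i-v_j).$$

This is non-negative for $v\in\overline{\mathbb W}$, because $c_{ij}$ decreases with distance. On a bounded time interval, $A(s)+M$ therefore preserves $\mathcal K$ for a large constant $M$. These matrices are symmetric. Expanding the propagator of (7) in time-ordered products of them shows that both it and its transpose preserve $\mathcal K$. This proves (a).

For (b), let $\tilde P$ be the propagator of $\tilde A$. Then

$$v\cdot(\tilde\chi-\chi)(T)=\int_0^T\big(\tilde P(T,s)^{\mathsf T}v\big)\cdot(\tilde A-A)(s)\,\chi(s)\,ds.$$

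Both $\tilde P^{\mathsf T}v$ and $\chi$ lie in $\mathcal K$. Moreover, $u\cdot\mathcal Lv=-\sum_{i<j}c_{ij}(u_j-u_i)(v_j-v_i)$, and enlarging the gaps decreases every $c_{ij}$. The integrand is thus non-negative. ∎

## 3. A Correlation Inequality

**Theorem 2.** *Let $k\ge1$. For all directions $e_1,e_2,e_3\in\overline{\mathbb W}\times\overline{\mathbb W}$,*

$$\partial_{e_1}\partial_{e_2}\partial_{e_3}G_k\ge0\quad\text{on }\mathbb W\times\mathbb W.\tag{8}$$

*Consequently, for all $x,y\in\mathbb R^N$, the function $tf_N'(t)$ is convex and $c_N(t)$ is non-decreasing on $t>0$. For $0<k<1$ these statements fail already at $N=2$.*

*Proof.* Let $k>1$. Shifting the end points $(x,y)$ by $e=(e',e'')\in\overline{\mathbb W}\times\overline{\mathbb W}$ leaves $\nabla^2S$ unchanged. It adds to $-\nabla S$ the constant vector

$$v(e)=(e'/d_0,0,\dots,0,e''/d_{L-1})\in\mathcal K.$$

Also, $\partial_e\log\int e^{-S}$ equals $v(e)\cdot\mathbb E\gamma$ plus a linear function of $(x,y)$.

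For $i,j\in\{0,1\}$, let $\gamma^{ij}$ solve (6) with $F=0$ and end points $(x,y)+ie_1+je_2$. We use the same noise and starting point for all four. Lemma 1(a) gives $\gamma^{i1}\succeq\gamma^{i0}$. Lemma 1(b) then gives

$$v(e_3)\cdot(\gamma^{11}-\gamma^{01})\ge v(e_3)\cdot(\gamma^{10}-\gamma^{00}).$$

Take expectations, let $s\to\infty$ and integrate along $e_3$. We find that the third finite differences of $\log\int e^{-S}$ in the stated directions are non-negative. This property survives pointwise limits and the addition of quadratic polynomials. By (5) it holds for $G_k$, and letting $k\downarrow1$ covers $k=1$. This proves (8).

The function $kN^2tf_N'(t)$ differs by a constant from $(\partial_{(0,y)}G_k)(kNtx,y)$. It is therefore convex by (8), first for distinct entries and then in general by continuity. Moreover $c_N'=t(tf_N')''$.

Finally, let $N=2$ and $x=y=(-1,1)/\sqrt2$. Then $J_k(sx,y)$ is proportional to $s^{1/2-k}I_{k-1/2}(s)$, where $I$ is the modified Bessel function. Hence

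$$s\,\partial_s\log J_k(sx,y)=s-k+\frac{k(k-1)}{2s}+O(s^{-2}),\qquad s\to\infty.$$

For $0<k<1$ this function approaches its asymptote from below, so it is not convex. ∎

## 4. The Limit $N\to\infty$

### 4.1. Absence of first- and second-order transitions

Let $\ell$ be the product of the diameters of the supports of $\mu$ and $\nu$.

**Theorem 3.** *Assume (H) and $\inf_Nk_N>0$. Then $f_N$ converges pointwise to a function $f\in C^2(0,\infty)$ that depends only on $\mu$ and $\nu$. Its specific heat $c(t)=t^2f''(t)$, with $c(0)=0$, satisfies*

$$0\le c(t)-c(s)\le10^4\,\ell^2\,(t^2-s^2),\qquad0\le s\le t.\tag{9}$$

*If $\ell>0$, then $c(t)>0$ for all $t>0$.*

*Proof.* We first treat $\mu=\sum_{a=1}^m\mu_a\delta_{X_a}$ and $\nu=\sum_{b=1}^n\nu_b\delta_{Y_b}$, with positive masses. Let $\mathcal M$ be the set of real $m\times n$ matrices $\psi$ with $\sum_b\psi_{ab}^2=\mu_a$ and $\sum_a\psi_{ab}^2=\nu_b$. Lemma 7 in Appendix A shows that

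$$f(t)=\int_0^t\Lambda(s)\frac{ds}s,\qquad\Lambda(t)=\max_{\mathcal M}\mathcal F_t,\qquad\mathcal F_t(\psi)=t\sum_{a,b}X_aY_b\psi_{ab}^2+\frac{\operatorname{tr}(\psi\psi^{\mathsf T})^2-1}2.\tag{10}$$

The function $\Lambda$ is convex, with $\Lambda(0)=0$. Our task is to bound $\Lambda''$ independently of the number of atoms.

In Steps 1–5 the atoms of each measure are distinct and lie in $(0,1)$. We also take the masses generic: no sum over a non-empty proper subset of the $\mu_a$ equals such a sum of the $\nu_b$. An array of the form $F_a+G_b$ will be called additive.

*Step 1: positivity.* By genericity, the bipartite graph of non-zero entries of any $\psi\in\mathcal M$ is connected. The constraints thus have rank $m+n-1$, and $\mathcal M$ is a compact manifold. The critical points of $\mathcal F_t$ are the solutions of

$$(\psi\psi^{\mathsf T}\psi)_{ab}=(F_a+G_b-tX_aY_b)\psi_{ab}\tag{11}$$

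for some multipliers $F_a,G_b$. Taking absolute values of the entries does not decrease $\mathcal F_t$, so there is a non-negative maximizer.

Every non-negative critical point has positive entries. Otherwise some pair $(a,b)$ would be at distance three in the graph, and only the left side of (11) would be positive there.

*Step 2: Cauchy matrices.* Consider real unknowns $\kappa,s_a,r_b,u_a,v_b$ with $s_a,r_b>0$ and $u_a>v_b$ for all $a,b$. We normalize them by $\sum r_b=1$ and $v_1=0$. Put

$$w_a(\zeta)=\frac{s_a}{u_a-\zeta},\quad z_b(\zeta)=\frac{r_b}{\zeta-v_b},\quad w=\sum_aw_a-\kappa,\quad z=\sum_bz_b,$$

and impose

$$z(u_a)=1+tX_a,\quad-s_az'(u_a)=\mu_a,\quad w(v_b)=Y_b,\quad r_bw'(v_b)=\nu_b.\tag{12}$$

We claim that $\psi_{ab}=\sqrt{s_ar_b}/(u_a-v_b)$ maps the solutions of (12) bijectively onto the non-negative critical points. We also claim that the inverse map is continuous in $(t,\psi)$ for $t\ge0$, and that $\kappa\le1$.

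A solution of (12) gives $\psi\in\mathcal M$. Insert

$$u_a-v_b=(u_a-v_{b'})-(u_{a'}-v_{b'})+(u_{a'}-v_b)$$

in the double sum for $(\psi\psi^{\mathsf T}\psi)_{ab}/\psi_{ab}$. The result is an additive array minus $z(u_a)(w(v_b)+\kappa)$, which gives (11).

Conversely, let $\psi$ be a positive critical point, and write $X,Y$ for the diagonal matrices of atoms. Let $\kappa$ be the largest eigenvalue of $\psi^{\mathsf T}(1+tX)^{-1}\psi-Y$. Then $\kappa\le1$. Let $\eta$ be its positive unit eigenvector and put $\alpha=(1+tX)^{-1}\psi\eta$, so that

$$\psi\eta=(1+tX)\alpha,\qquad\psi^{\mathsf T}\alpha=(\kappa+Y)\eta.\tag{13}$$

Define an operator on arrays by

$$(\mathcal D\theta)_{ab}=\sum_{a',b'}\psi_{ab}\psi_{ab'}\psi_{a'b'}\psi_{a'b}\,(\theta_{ab}-\theta_{ab'}+\theta_{a'b'}-\theta_{a'b}).$$

It is symmetric, and its quadratic form is one quarter of the weighted sum of the squared brackets. Its kernel therefore consists of the additive arrays.

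Take $\theta_{ab}=\alpha_a\eta_b/\psi_{ab}$. By (11) and (13), $(\mathcal D\theta)_{ab}=\psi_{ab}\alpha_a\eta_be_{ab}$, where

$$e_{ab}=F_a+G_b-tX_aY_b-\frac{(\psi^{\mathsf T}\psi\eta)_b}{\eta_b}+(1+tX_a)(\kappa+Y_b)-\frac{(\psi\psi^{\mathsf T}\alpha)_a}{\alpha_a}.$$

The array $e$ is additive, so $0=e\cdot\mathcal D\theta=\sum\psi_{ab}\alpha_a\eta_be_{ab}^2$. Hence $e=0$ and $\mathcal D\theta=0$. Write $\theta_{ab}=u_a-v_b$ with $v_1=0$, and set $s_a=\alpha_a^2$, $r_b=\eta_b^2$. Then (13) and the constraints become (12).

The two constructions are inverse to each other by the uniqueness in the Perron–Frobenius theorem, and both are continuous. This proves the claim.

*Step 3: uniqueness.* Let a dot denote a first-order variation of $t$ and of the unknowns that preserves (12). Functions are varied at fixed $\zeta$. Then

$$\dot zw_a'-z'\dot w_a-\dot tX_aw_a'\ \text{ is regular at }u_a,\qquad\dot z_bw'-z_b'\dot w\ \text{ is regular at }v_b.\tag{14}$$

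Indeed, the double pole of the first function has coefficient $s_a$ times the variation of $z(u_a)-tX_a$. Its residue is the variation of $s_az'(u_a)$. Both vanish, and the second function is treated in the same way. Summing and applying Liouville's theorem gives

$$\dot zw'-z'\dot w=\dot t\,w_X'.\tag{15}$$

Here $w_X=\sum X_aw_a$, and $w_{X^2}$, $z_Y$, $z_{1-Y}$ are defined likewise.

For non-real $\zeta$ with $\operatorname{Re}\zeta>\max v_b$, all the numbers $(\zeta-v_b)^{-2}$ have imaginary parts of the same strict sign. For real $\zeta>\max v_b$ they are positive. Hence $z'\ne0$ on this half-plane. Similarly, $w'\ne0$ for $\operatorname{Re}\zeta<\min u_a$.

Suppose that $\dot t=0$. The two half-planes cover $\mathbb C$, so $\dot z/z'=\dot w/w'$ is entire. It is bounded because $\sum\dot r_b=0$, and so it is constant. The $v_b$ are distinct by (12), and $\dot v_1=0$ forces the constant to vanish. Thus $\dot z=\dot w=0$, and (12) shows that all the variations vanish.

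One of the mass equations in (12) follows from the others. Omitting it leaves $2m+2n-1$ equations in as many unknowns, and we have just shown that their Jacobian is invertible. So the solution set projects onto $t\in[0,\infty)$ by a local homeomorphism. The projection is proper by Steps 1 and 2, and is therefore a finite covering.

At $t=0$, the equations $z(u_a)=1$ force all $u_a$ to coincide, so $\psi_{ab}=\sqrt{\mu_a\nu_b}$. The covering thus has one sheet. Consequently $\Lambda$ is analytic, and $\Lambda'=\sum X_aY_b\psi_{ab}^2$.

*Step 4: a formula for $\Lambda''$.* Fix $t$. Since $w(\max v_b)<1$, we may translate $\zeta$ so that $\max v_b<0<\min u_a$ and $w(0)\le2$. Then

$$\sum_as_a/u_a=w(0)+\kappa\le3.$$

Write $\langle g\rangle=(2\pi i)^{-1}\int_{-i\infty}^{i\infty}g\,d\zeta$. This vanishes if $g$ is holomorphic and $O(\zeta^{-2})$ in either of the closed half-planes bounded by the imaginary axis. By residues, $\Lambda'=\langle w_X'z_Y\rangle$. With $\dot t=1$, we obtain

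$$\Lambda''=\langle w_X'\dot z_Y-\dot w_Xz_Y'\rangle.$$

The function $H=z_Y'/z'$ is bounded and holomorphic on the right half-plane. By (14), $(\dot z_Yw'-z_Y'\dot w)w_X'/w'$ is holomorphic on the left half-plane. Together with (15), this gives

$$\langle w_X'\dot z_Y\rangle=\langle Hz'\dot w\,w_X'/w'\rangle=\big\langle H\big(\dot zw_X'-(w_X')^2/w'\big)\big\rangle.$$

By (14) again, $\dot zw_X'-z'\dot w_X-w_{X^2}'$ is holomorphic on the right half-plane. Therefore

$$\Lambda''=\langle H\mathcal V\rangle,\qquad\mathcal V=w_{X^2}'-(w_X')^2/w'.\tag{16}$$

*Step 5: the uniform bound.* Near a transition, zeros of $z'$ and $w'$ approach the contour from opposite sides. We deal with the two denominators separately.

By the sign argument of Step 3, $z_{1-Y}'/z_Y'$ avoids $(-\infty,0]$ on the closed right half-plane, including at infinity. Its square root $q$ has positive real part there, and

$$H=\frac1{1+q^2}=\frac{\omega_--\omega_+}{2i},\qquad\omega_\pm=\frac1{q\pm i}.$$

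The functions $\omega_\pm$ are bounded and holomorphic, with positive real part. On the positive axis $q>0$, so $|\omega_\pm|\le1$ there. Poisson's formula at the point $\rho>0$ now gives

$$\int_{-\rho}^{\rho}\operatorname{Re}\omega_\pm(i\tau)\,d\tau\le2\pi\rho.$$

The conjugates of $\omega_\pm$ on the imaginary axis extend holomorphically to the left half-plane, where $\mathcal V$ is holomorphic. Hence $\langle\omega_\pm\mathcal V\rangle=2\langle(\operatorname{Re}\omega_\pm)\mathcal V\rangle$. Splitting the axis into the sets $e^j\le|\tau|\le e^{j+1}$, we find

$$\Lambda''\le2e\sum_{j\in\mathbb Z}\ \max_{e^j\le\tau\le e^{j+1}}|\tau\mathcal V(i\tau)|.$$

Let $\Omega=\sum_a\frac{s_a}{2u_a}\delta_{\log u_a}$, which has mass at most $3/2$. Define

$$W(\theta)=\int\operatorname{sech}(a-\theta)\,\Omega(da),\qquad M(\theta)=\int\frac{\sinh(a-\theta)+i}{\cosh^2(a-\theta)}\,\Omega(da).\tag{17}$$

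For $\tau=e^\theta$ we have $\tau w'(i\tau)=M(\theta)$. Each of $|M|$, $|\tau w_X'|$ and $|\tau w_{X^2}'|$ is at most $W$. Thus $|\tau\mathcal V|\le2W^2/|M|$, and Lemma 8 in Appendix B yields

$$0\le\Lambda''\le2e\cdot2\cdot820\cdot\tfrac32<2\cdot10^4.\tag{18}$$

*Step 6: arbitrary spectra.* If $\ell=0$, then $f$ exists and is linear by (4). Otherwise we translate and dilate so that both supports have convex hull $[0,1]$.

Approximate $\mu$ and $\nu$ by measures of the kind treated above. By (4), $f_N$ converges, and its limit $f$ is the limit of their free energies. By (18) and the Arzelà–Ascoli theorem, their functions $\Lambda$ converge in $C^1_{\rm loc}$. The limit $\Lambda=tf'$ is convex, and $\Lambda'$ has Lipschitz constant at most $2\cdot10^4$. Hence $f\in C^2(0,\infty)$, and (9) follows from

$$c(t)=t\Lambda'(t)-\Lambda(t)=\int_0^ts\Lambda''(s)\,ds.$$

For positivity, let $\bar X,\bar Y$ be the two means, so that $\Lambda'(0)=\bar X\bar Y$. For $t\le2$, insert $\psi_{ab}^2=\mu_a\nu_b[1+\frac t2(X_a-\bar X)(Y_b-\bar Y)]$ in (10). Use $\operatorname{tr}(\psi\psi^{\mathsf T})^2\ge(\sum\sqrt{\mu_a\nu_b}\,\psi_{ab})^4$ and $\sqrt{1+u}\ge1+u/2-u^2/2$. This gives

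$$\Lambda(t)\ge t\bar X\bar Y+\tfrac14t^2\operatorname{Var}(\mu)\operatorname{Var}(\nu).$$

The inequality passes to the limit. So $\Lambda$ is not linear on any interval $[0,t]$, and $c(t)>0$. ∎

### 4.2. Dense third-order transitions

The Lipschitz continuity in Theorem 3 cannot be improved to differentiability, even outside a discrete set.

**Theorem 4.** *For every sequence $t_1,t_2,\dots$ in $(1,\infty)$ there is a compactly supported measure $\mu=\nu$ for which $f''$ has unequal one-sided derivatives at every $t_j$. In particular, $f$ can fail to be $C^3$ on every open subinterval of $(1,\infty)$.*

*Proof.* Let $\varrho$ be a finitely supported measure of mass $m$. Denote by $\Lambda_\varrho$ the maximum in (10) with both marginals equal to $\varrho$, omitting the constant $-1/2$. Suppose that a gap of length $d$ splits $\varrho$ into $\varrho_1+\varrho_2$. We claim that

$$\Lambda_\varrho(t)=\Lambda_{\varrho_1}(t)+\Lambda_{\varrho_2}(t)\quad\text{if }td^2\ge6m.\tag{19}$$

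Write a non-negative $\psi$ as $\psi_d+\psi_o$, its block diagonal and off-diagonal parts. The two off-diagonal blocks of the coupling $(\psi_{ab}^2)$ have the same mass $q$. Draw $(a,b)$ and $(a',b')$ independently from these blocks, and replace them by $(a,b')$ and $(a',b)$. The resulting block diagonal coupling increases the first term of $\mathcal F_t$ by at least $td^2q$. Its square root dominates $\psi_d$ entrywise.

In $\operatorname{tr}(\psi\psi^{\mathsf T})^2$, the terms with an odd number of factors $\psi_o$ vanish. In Hilbert–Schmidt norms, the second term of $\mathcal F_t$ therefore decreases by at most $\frac12(6|\psi_d|^2|\psi_o|^2+|\psi_o|^4)\le6mq$. This proves (19).

Now take two atoms of mass $m/2$ at distance $d$. The couplings have diagonal entries $m(1+\theta)/4$ with $|\theta|\le1$. Up to an affine function of $t$, we maximize $tmd^2\theta/4-m^2\theta^2/4$. Hence

$$\Lambda_\varrho'(t)=\text{const}+\tfrac18d^4\min(t,2m/d^2).$$

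Let $\mu$ consist of such pairs, with masses $m_j=2^{-j}$ and widths $d_j=\sqrt{2m_j/t_j}$. Place them from left to right, leaving a gap $\sqrt{12m_j}$ after pair $j$. The support is bounded. Merge all pairs beyond the $n$-th into one atom, apply (19) repeatedly and let $n\to\infty$ as in Step 6. For $t\ge1$ we obtain

$$\Lambda'(t)=\text{const}+\frac18\sum_jd_j^4\min(t,t_j).$$

Since $f''=(t\Lambda'-\Lambda)/t^2$, the theorem follows. ∎

## 5. Gaussian Fluctuations

### 5.1. The measure $\mathbb P_t$

**Theorem 5.** *Assume (H) and $k=k_N\ge1$. Then $c_N\to c$ locally uniformly on $(0,\infty)$. For every $t>0$ and every Lipschitz function $g$, the variable*

$$\sqrt k\sum_{i=1}^Ng(x_i)\,(\xi_i-\mathbb E_t\xi_i)$$

*converges under $\mathbb P_t$, in law and with all moments, to a centred Gaussian variable. Its variance is*

$$\sigma^2=\lim_{\delta\to0}\frac{\Phi(\delta)-2\Phi(0)+\Phi(-\delta)}{\delta^2},$$

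*where $\Phi(\epsilon)$ is the limiting free energy at coupling $1$ of the spectra $(t\,\mathrm{id}+\epsilon g)_*\mu$ and $\nu$. For $g(x)=x$, the variance is $f''(t)$.*

For $k=1$ and $A=\operatorname{diag}(x)$, this is a central limit theorem for $\operatorname{Tr}g(A)UBU^*$ under the measure proportional to $e^{Nt\operatorname{Tr}AUBU^*}dU$.

*Proof.* If smooth convex functions converge pointwise to a $C^1$ function, their derivatives converge locally uniformly. We apply this first to $f_N$, which is convex by (1). We then apply it to $tf_N'$, which is convex by Theorem 2 and has a $C^1$ limit by Theorem 3. Thus $f_N''\to f''$ locally uniformly.

We may assume that $g$ is $1$-Lipschitz. Put $\phi_i=g(x_i)$ and

$$\Phi_N(\epsilon)=\frac{\log J_k(kN(tx+\epsilon\phi),y)}{kN^2}.$$

By Theorem 3, $\Phi_N\to\Phi$ pointwise.

Suppose first that $x,y\in\mathbb W$, and let $B_p$ be the Hessian of $p\mapsto G_k(kNp,y)/kN^2$. If $p\preceq p'$, then $B_{p'}-B_p$ is non-negative on $\overline{\mathbb W}\times\overline{\mathbb W}$ by (8). The vectors $(x\pm\phi)/2$ lie in $\overline{\mathbb W}$, and their sum and difference are $x$ and $\phi$. Hence

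$$|(B_{p'}-B_p)(\phi,\phi)|\le(B_{p'}-B_p)(x,x).\tag{20}$$

For $|\epsilon|\le\delta\le t/2$ we have $(t-\delta)x\preceq tx+\epsilon\phi\preceq(t+\delta)x$. Therefore

$$|(B_{tx+\epsilon\phi}-B_{(t-\delta)x})(\phi,\phi)|\le(B_{(t+\delta)x}-B_{(t-\delta)x})(x,x).$$

With $g_{ij}=(\phi_j-\phi_i)/(x_j-x_i)\in[-1,1]$, we have

$$B_{tx+\epsilon\phi}(\phi,\phi)=\Phi_N''(\epsilon)-\frac1{N^2}\sum_{i<j}\frac{g_{ij}^2}{(t+\epsilon g_{ij})^2},\qquad B_{sx}(x,x)=f_N''(s)-\frac{N-1}{2Ns^2}.$$

It follows that

$$\operatorname*{osc}_{[-\delta,\delta]}\Phi_N''\le2\,|f_N''(t+\delta)-f_N''(t-\delta)|+C_t\delta.\tag{21}$$

By continuity, (21) also holds when entries coincide. By (9), the limit superior of its right side as $N\to\infty$ is $O(\delta)$.

The second difference quotient of $\Phi_N$ with step $\delta$ is a value of $\Phi_N''$ on $[-\delta,\delta]$, and it converges as $N\to\infty$. So (21) shows that $\sigma^2$ exists, and that $\Phi_N''(\epsilon_N)\to\sigma^2$ whenever $\epsilon_N\to0$.

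By Taylor's theorem, the logarithm of the Laplace transform of our variable at $\theta$ is $\frac12\theta^2\Phi_N''(\epsilon_N)$ for some $|\epsilon_N|\le|\theta|/(\sqrt kN)$. It converges to $\theta^2\sigma^2/2$ for every real $\theta$. ∎

### 5.2. Dyson's model conditioned at both ends

Let $\gamma$ be the Dyson bridge from $\sqrt{kN}\,x$ to $\sqrt{kN}\,y$ in unit time, and put $\lambda=\gamma/\sqrt{kN}$. Fix times $0<\tau_1<\dots<\tau_p<1$ and functions $g_j\in C^2(\mathbb R)$ with bounded second derivatives. Set

$$Z_N=\sqrt k\sum_{j=1}^p\sum_{i=1}^Ng_j(\lambda_i(\tau_j)).$$

**Theorem 6.** *Let $k=k_N\ge1$, and let the entries of $x$ and $y$ be bounded uniformly in $N$. Then $\operatorname{Var}Z_N$ is bounded, and for every real $\theta$,*

$$\log\mathbb E\,e^{\theta(Z_N-\mathbb EZ_N)}-\tfrac12\theta^2\operatorname{Var}Z_N\longrightarrow0.$$

*Thus the centred linear statistics are tight, and all their joint limit points are Gaussian.*

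*Proof.* Passing to subsequences, we may assume (H). We may also assume $|g_j''|\le1$. Put

$$Z=\sqrt kN\,Z_N,\qquad Q=\tfrac12\sum_j|\gamma(\tau_j)|^2.$$

The idea is to trap a tilt by $Z$ between two tilts by $Q$, which can be computed. Let $\mathbb E_F$ denote expectation after tilting by $e^F$. For $G\in\{Z,Q\}$, define

$$D_G(a,a')=\frac{\mathbb E_{a'G}G-\mathbb E_{aG}G}{a'-a}.$$

*Step 1: the quadratic statistic.* Applying (3) $p$ times gives

$$\log\mathbb Ee^{\delta Q}=Da_0(\delta)+kN\big(a_1(\delta)|x|^2+a_2(\delta)|y|^2\big)+kN^2\big[f_N(t(\delta))-f_N(1)\big].$$

The functions $a_0,a_1,a_2,t$ are analytic near $0$ and depend only on the $\tau_j$, with $t(0)=1$. By Theorem 5, for every positive sequence $\delta=\delta_N\to0$,

$$\mathbb EQ=O(kN^2),\qquad\Delta_Q:=D_Q(\delta,2\delta)-D_Q(-\delta,-2\delta)=o(kN^2).\tag{22}$$

*Step 2: comparison.* Let $\Pi$ be the projection onto the slices $\tau_1,\dots,\tau_p$, and write $\|v\|=|\Pi v|$. Put

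$$\bar\gamma=\Pi\,\mathbb E\gamma,\quad\phi=\nabla Z(\bar\gamma),\quad\Gamma=\|\bar\gamma\|+\|\phi\|,\quad\Theta=\sqrt N+\delta\Gamma.$$

We show that, for $0<|\epsilon|,|\epsilon'|\le\delta\le1/(4p)$,

$$|D_Z(0,\epsilon)-D_Z(0,\epsilon')|\le2|\Delta_Q|+C_p(\Gamma\Theta+\Theta^2),\qquad\operatorname{Var}Z\le C_p(\Gamma^2+N).\tag{23}$$

By continuity we may take $k>1$ and $x,y\in\mathbb W$. It suffices to prove (23) in the discrete model of Section 2.2, for partitions containing the $\tau_j$, with $C_p$ independent of the partition.

The quadratic part of $S$ gives $\nabla^2S\ge\Pi/p$. For each tilt $F\in\{0,\epsilon Z,\epsilon'Z,\pm\delta Q,\pm2\delta Q\}$ and $0\le u\le1$, we thus have $\nabla^2(S-uF)\ge\frac12\nabla^2S$. The Brascamp–Lieb inequality [28] gives

$$\operatorname{Var}_{uF}G\le2p\,\mathbb E_{uF}\|\nabla G\|^2$$

for functions $G$ of $\Pi\gamma$. In particular $\mathbb E_{uF}\|\gamma-\mathbb E_{uF}\gamma\|^2\le2p^2N$, and the second bound in (23) follows.

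Next, $\partial_u\mathbb E_{uF}\gamma=\operatorname{Cov}_{uF}(\gamma,F)$ and $\|\nabla F\|\le2\delta(\Gamma+\|\gamma-\bar\gamma\|)$. The variance inequality and Gronwall's lemma yield

$$\mathbb E_F\|\gamma-\bar\gamma\|^2\le C_p\Theta^2.\tag{24}$$

Let $\gamma^F$ solve (6), with the same noise and starting point for all $F$. The difference $\gamma^{aQ}-\gamma^F$ solves (7) with $A+a\Pi$ in place of $A$, and with $b=\nabla(aQ-F)(\gamma^F)$. Since $|g_j''|\le1$, Lemma 1(a) gives

$$\gamma^{-2\delta Q}\preceq\gamma^{-\delta Q}\preceq\gamma^{\epsilon Z}\preceq\gamma^{\delta Q}\preceq\gamma^{2\delta Q}\qquad(|\epsilon|\le\delta).\tag{25}$$

Let brackets $[\,\cdot\,]$ denote expectation combined with averaging over $s\in[0,T]$. For a pair of these paths, let $\chi^v$ solve (7) with constant source $v$, and define the bilinear form $R(u,v)=[u\cdot\chi^v]$. Write $R_\epsilon$ for the pair $(\gamma^0,\gamma^{\epsilon Z})$, and $R_\pm$ for $(\gamma^{\pm\delta Q},\gamma^{\pm2\delta Q})$.

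By (25) and Lemma 1(b), $R_-\le R_\epsilon\le R_+$ on $\mathcal K\times\mathcal K$. Since $(\bar\gamma\pm\phi)/2\in\mathcal K$, the argument for (20) gives

$$|R_\epsilon(\phi,\phi)-R_-(\phi,\phi)|\le R_+(\bar\gamma,\bar\gamma)-R_-(\bar\gamma,\bar\gamma).\tag{26}$$

It remains to relate these forms to $D_G$. Let $(G,a,a')$ be $(Z,0,\epsilon)$ or $(Q,\pm\delta,\pm2\delta)$. Put

$$v=\nabla G(\bar\gamma),\qquad r=\|\gamma^{aG}-\bar\gamma\|+\|\gamma^{a'G}-\bar\gamma\|.$$

The quotient $\chi=(\gamma^{a'G}-\gamma^{aG})/(a'-a)$ solves (7) with

$$b=\frac{a'\nabla G(\gamma^{a'G})-a\nabla G(\gamma^{aG})}{a'-a},\qquad\|b-v\|\le2r.$$

Moreover, $(G(\gamma^{a'G})-G(\gamma^{aG}))/(a'-a)=\tilde v\cdot\chi$ for some $\tilde v=\Pi\tilde v$ with $\|\tilde v-v\|\le r$.

For any source with $b=\Pi b$, multiplying (7) by $\chi$ gives $[\|\chi\|^2]\le p^2[\|b\|^2]$. Apply this to $\chi^v$ and to $\chi-\chi^v$, and use (24). We obtain

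$$\limsup_{T\to\infty}|D_G(a,a')-R(v,v)|\le C_p(\Gamma\Theta+\Theta^2).$$

Combining this with (26) for $\epsilon$ and for $\epsilon'$ proves (23).

*Step 3: conclusion.* By (22), $\Gamma=O(\sqrt kN)$, so $\operatorname{Var}Z_N$ is bounded. For $\theta\ne0$ take $\delta=|\theta|/(\sqrt kN)$. Then $\Theta=O(\sqrt N)$. Letting $\epsilon'\to0$ in (23) gives

$$D_Z(0,\epsilon)=\operatorname{Var}Z+o(kN^2)$$

uniformly for $0<|\epsilon|\le\delta$. The theorem now follows from

$$\log\mathbb Ee^{\theta(Z_N-\mathbb EZ_N)}=\int_0^{\theta/(\sqrt kN)}\epsilon\,D_Z(0,\epsilon)\,d\epsilon.\qquad∎$$

## 6. Concluding Remarks

Two complementary estimates drive these results. At finite $N$ and $\beta\ge2$, the specific heat can only increase with the coupling. In the limit, it cannot increase faster than (9) allows, whatever the bounded spectra. Together they turn convergence of the free energy, on the scale $kN^2$, into information on fluctuations. No rigidity estimate and no description of the critical points is needed. Since $k_N$ may grow arbitrarily fast, Theorems 5 and 6 also describe fluctuations on the scale $k^{-1/2}$ when freezing and the large-$N$ limit occur together.

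Two questions remain open. Theorem 3 holds for every fixed $\beta>0$, but Theorem 2 is false for $\beta<2$. Our proofs of Gaussian fluctuations therefore do not cover the orthogonal case. Also, Theorem 6 does not show that the covariance converges. We expect that it does under (H), and that its limit is the covariance of a Gaussian free field, as in [14].

## Appendix A. Spectra with Finitely Many Atoms

**Lemma 7.** *Assume (H) and $\inf_Nk_N>0$, with $\mu$ and $\nu$ finitely supported. Then $f_N(t)$ converges to the function in (10).*

*Proof.* By affine changes and (4), we may assume that the atoms lie in $[0,1]$ and that all entries of $x$ and $y$ are atoms of $\mu$ and $\nu$, respectively. For $v$ in the orbit $S_Ny$, put $F_t(v)=E_k(kNtx,v)\ge1$. Multiplying the eigenvalue equation for $T_i$ by $x_i$ and summing gives

$$t\,\partial_tF_t=kN^2\mathcal H_tF_t,\qquad\mathcal H_tF(v)=\frac tN(x\cdot v)F(v)+\frac1{N^2}\sum_{i<j}\big[F(\sigma_{ij}v)-F(v)\big].$$

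The matrix $\mathcal H_t$ is symmetric and irreducible, with non-negative off-diagonal entries. Let $\Lambda_N(t)\in[0,t]$ be its largest eigenvalue, with positive eigenvector $\Psi_t$.

We first show that $\Lambda_N\to\Lambda$. By uniqueness, $\Psi_t(v)$ depends only on the table $n_{ab}=\#\{i:x_i=X_a,\ v_i=Y_b\}$. For $a\ne a'$ and $b\ne b'$, an exchange moves one unit from each of the cells $ab,a'b'$ to the cells $ab',a'b$. In the orthonormal basis of normalized indicators of tables, the corresponding matrix entry is

$$N^{-2}\sqrt{n_{ab}\,n_{a'b'}(n_{ab'}+1)(n_{a'b}+1)}.$$

With $\psi_{ab}=\sqrt{n_{ab}/N}$, the row sum at a table is therefore

$$t\sum_{a,b} X_aY_b\psi_{ab}^2+\frac12\sum_{a,a',b,b'}\big(\psi_{ab}\psi_{ab'}\psi_{a'b'}\psi_{a'b}-\psi_{ab}^2\psi_{a'b'}^2\big)+O(N^{-1/2}).$$

The terms with $a=a'$ or $b=b'$ vanish, and the expression equals $\mathcal F_t(\psi)+O(N^{-1/2})$. The largest eigenvalue is at most the largest row sum, so $\limsup\Lambda_N\le\Lambda$.

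Conversely, take $\psi\in\mathcal M$ with positive entries. Sum the basis vectors of the tables with $|n_{ab}-N\psi_{ab}^2|\le\sqrt N$ for $a<m$, $b<n$. Only a vanishing fraction of these tables have a neighbour outside the set. The Rayleigh quotient of this vector thus tends to $\mathcal F_t(\psi)$. Positive matrices are dense among the non-negative elements of $\mathcal M$, so $\Lambda_N\to\Lambda$.

We now turn to $f_N$. Use the $L^2$ norm of the uniform probability measure on the orbit. Then $J_k(kNtx,y)\le\|F_t\|$ and $t\,\partial_t\log\|F_t\|\le kN^2\Lambda_N(t)$. Hence $f_N(t)\le\int_0^t\Lambda_N(s)\,ds/s$, which gives the upper bound.

For the lower bound, the eigenvalue equation gives $\Psi_s(\sigma_{ij}v)\le(t+1)N^2\Psi_s(v)$ for $s\le t$. Any two points of the orbit are at most $N$ exchanges apart, so $\log(\max\Psi_s/\min\Psi_s)=O(N\log N)$.

Fix $0<t_0<\dots<t_r=t$. For $s\ge t_j$ we have $\mathcal H_s\ge\mathcal H_{t_j}$ entrywise. The comparison principle then gives

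$$F_s\ge(\min F_{t_j})\,(s/t_j)^{kN^2\Lambda_N(t_j)}\,\Psi_{t_j}/\max\Psi_{t_j}.$$

Iterating, we obtain

$$f_N(t)\ge\sum_{j<r}\Lambda_N(t_j)\log\frac{t_{j+1}}{t_j}-O\Big(\frac{r\log N}{kN}\Big).$$

Let $N\to\infty$, refine the partition, and let $t_0\to0$. ∎

## Appendix B. An Estimate for Small Denominators

**Lemma 8.** *Let $\Omega$ be a non-zero finite positive measure on $\mathbb R$, and define $W$ and $M$ by (17). Then*

$$\sum_{j\in\mathbb Z}\ \max_{j\le\theta\le j+1}\frac{W(\theta)^2}{|M(\theta)|}\le820\,\Omega(\mathbb R).$$

*Proof.* Let $\theta_j$ attain the $j$-th maximum, and put $\varepsilon=1/120$. Call $\theta$ exceptional if $|M(\theta)|<\varepsilon W(\theta)$. We have $\sum_j\operatorname{sech}(a-\theta_j)\le6$ for every $a$. The non-exceptional $\theta_j$ therefore contribute at most $720\,\Omega(\mathbb R)$.

Introduce the probability measure $\pi_\theta(da)=\operatorname{sech}(a-\theta)\,\Omega(da)/W(\theta)$. If $\theta$ is exceptional, then

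$$\int\operatorname{sech}(a-\theta)\,d\pi_\theta<\varepsilon,\qquad\Big|\int\tanh(a-\theta)\,d\pi_\theta\Big|<\varepsilon.$$

Since $\cosh3<11$, we get $\pi_\theta(|a-\theta|<3)\le11\varepsilon$. Since $|\tanh-\operatorname{sgn}|\le\operatorname{sech}$, we get $|\int\operatorname{sgn}(a-\theta)\,d\pi_\theta|\le2\varepsilon$. Each of the sets $(-\infty,\theta-3]$ and $[\theta+3,\infty)$ thus has $\pi_\theta$-mass at least $\frac12-12\varepsilon=\frac25$.

Let $\theta'\le\theta-3$ be another exceptional point. The density $d\pi_\theta/d\pi_{\theta'}$ is proportional to the increasing function $\rho(a)=\cosh(a-\theta')/\cosh(a-\theta)$. Hence

$$\pi_\theta((-\infty,\theta'])\le\frac{\frac35\rho(\theta')}{\frac25\rho(\theta'+3)}\le\frac3{2\cosh3}<\frac15.$$

It follows that $\pi_\theta((\theta',\theta])\ge1/5$. By the Cauchy–Schwarz inequality,

$$\frac{W(\theta)^2}{25}\le\Omega((\theta',\theta])\int\operatorname{sech}^2(a-\theta)\,d\Omega\le\Omega((\theta',\theta])\,|M(\theta)|.$$

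The same bound holds with $\theta'=-\infty$.

Divide the exceptional $\theta_j$ into four classes according to $j$ modulo $4$. Within a class, take $\theta'$ to be the preceding point, or $-\infty$ if there is none. The resulting intervals are disjoint, so each class contributes at most $25\,\Omega(\mathbb R)$. ∎
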